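\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\uu}{\mathbf{u}}

\begin{document}

\title{Coding Beyond Mismatched Guesswork}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an additive channel on a finite abelian group of order $q$, decoded by guessing the noise in the order prescribed by a fixed model $\nu$. If the noise has law $\mu$, random codes achieve the guesswork rate $\log q-H(\gamma)$, where $\gamma$ is the projection of $\mu$ on the tilted family of $\nu$. We ask whether any code can do better with the same decoder. We assume that $\mu$ is stationary and ergodic, that $\nu$ is non-uniform and memoryless or Markov with positive probabilities, and that $\gamma$ is a positive tilt. For minimum Hamming, Lee and PSK Euclidean distance decoding, and for the binary Markov burst model, we give a complete answer: the guesswork rate is the capacity if and only if $\mu$ is itself a tilt of $\nu$. In particular, for every such binary noise that is not i.i.d.\ and has error density in $(0,1/2)$, some codes exceed the capacity of the interleaved channel under plain minimum distance decoding. For the three distances and Markov noise, we recover a positive fraction of the cost of mismatch that depends only on $\gamma$ and the Markov order. Finally, linear codes beat the guesswork rate under Hamming decoding whenever the error values are not equiprobable, and over fields of odd order for every memoryless model and almost every one-letter noise law.
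\end{abstract}

\section{Introduction}
Suppose that a codeword is sent over a channel which adds to it a noise sequence $Z^n$, drawn from a law $\mu$ on a group $\X$ of order $q$. The receiver holds a model $\nu$ of the noise. It lists the noise sequences from most to least likely under $\nu$, and subtracts them in turn until it obtains a codeword. The position of $Z^n$ in this list is the mismatched guesswork $G_\nu(Z^n)$. Minimum distance decoding with respect to a weight $d$ is the special case $\nu\propto e^{-d}$.

Guesswork goes back to Massey~\cite{Massey} and Ar{\i}kan~\cite{Arikan}. Beirami {\em et al.} described it through tilted families~\cite{Beirami}. Duffy {\em et al.} showed that guessing the noise achieves capacity when $\nu=\mu$~\cite{GRAND}, and An {\em et al.} used Markov models to exploit bursts~\cite{An}. Salamatian {\em et al.} proved that, for memoryless laws, $G_\nu(Z^n)$ grows at rate $H(\gamma)$, where $\gamma$ is the projection of $\mu$ on the tilted family of $\nu$~\cite{SLBM}. They raised the relation of this result to random coding as a topic for further study. Miyamoto {\em et al.} recently derived error exponents for mismatched noise guessing~\cite{Miyamoto}.

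A random code must leave room for all $e^{nH(\gamma)}$ guesses, and so it achieves the \emph{guesswork rate} $\log q-H(\gamma)$. For memoryless laws this is the LM rate~\cite{CK,Hui} at the uniform input, which is tight for the random ensemble~\cite{MKLS}. The rate sees the noise through a single number, its cross entropy with the model. Lapidoth found the same insensitivity for Gaussian codebooks and nearest neighbor decoding~\cite{LapNN}. It is natural to ask whether this insensitivity belongs to the decoder or to the code.

The available evidence consists of examples. Csisz\'ar and Narayan showed that coding over blocks can improve the LM rate~\cite{CN}, and Calderbank {\em et al.} solved a related zero-error problem on three symbols for linear and nonlinear codes~\cite{Calderbank}. Lapidoth improved the LM rate for two parallel binary symmetric channels~\cite{LapMAC}. Scarlett {\em et al.}~\cite{SMG} and Somekh-Baruch~\cite{SB} derived general rates for superposition codes. These led to a numerically certified improvement for a binary-input channel~\cite{Counter}; see also~\cite{Scarlett26} and the survey~\cite{Survey}.

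In this paper, we determine \emph{all} the stationary ergodic noises with a positively tilted projection for which the guesswork rate is the capacity, for a class of models that contains the standard minimum distance decoders. They are exactly the tilts of the model (Theorem~\ref{thm:main}). Any other feature of the noise, whether an asymmetry or a dependence of any order and range, can be turned into rate by the code alone. The proof rests on a rigidity property that holds for every model whose projection has no vanishing Fourier coefficient. If the guesswork rate cannot be beaten, then the ratio of the Fourier transforms of $\mu$ and $\gamma$ is real, is at least one, and equals one exactly on a subgroup (Theorem~\ref{thm:spectral}). For the standard distances and Markov noise of a given order, the gain is comparable to the whole cost of mismatch (Theorem~\ref{thm:fraction}).

We then turn to linear codes. They beat the guesswork rate under Hamming decoding whenever the error values are not equiprobable, and over fields of odd order for every memoryless model and almost every one-letter noise law (Theorem~\ref{thm:linear}). Equivalently, a linear compressor with a mismatched guessing decoder needs less rate than the mismatched one-to-one code of~\cite{SLBM}.

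As usual in mismatched decoding, the code may depend on $\mu$ while the decoding rule may not. Our codes use the superposition idea of~\cite{SMG,SB}. The contribution is the proof that, for the models above, a gain is available at every noise law off the tilted family.

Section~\ref{sec:background} sets up the geometry, and Section~\ref{sec:random} recalls what random codes achieve. The main results are in Section~\ref{sec:main}. Section~\ref{sec:linear} applies them to linear coding, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}\label{sec:background}
\subsection{Notation}
Let $\X$ be a finite abelian group of order $q\ge2$. Logarithms are natural. For distributions $A,B$ on a finite abelian group $K$, we write $H(A)$ for the entropy, $H(A\|B)=-\sum A\log B$ for the cross entropy, and $D(A\|B)$ for the relative entropy. The R\'enyi entropy is $H_\alpha(B)=\frac1{1-\alpha}\log\sum B^\alpha$. The convolution is $A*B$, the $k$-fold product is $A^k$, and the uniform distribution is $\uu$. For a character $\chi$ of $K$ we put $\hat A(\chi)=\sum_zA(z)\chi(z)$, and we use the same notation for signed measures.

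For a stationary process $\mu$ on $\X$, the law of $n$ consecutive symbols is $\mu_n$, and $H(\mu)$, $H(\mu\|\nu)$ denote rates per symbol. A character of the process is a product $\chi(z)=\prod_{i\in\mathbb Z}\chi_i(z_i)$ of characters of $\X$, all but finitely many of them trivial. The numbers $\hat\mu(\chi)=\E_\mu\chi(Z)$ determine $\mu$.

The channel output is $Y^n=x^n+Z^n$, where $Z^n\sim\mu_n$ is independent of the codeword. The decoder selects the codeword maximizing $\nu_n(Y^n-x^n)$, and ties count as errors. The capacity $C(\nu\|\mu)$ is the supremum of the rates of code sequences with vanishing average error probability. When $\X=\F_q$, we write $C_{\rm lin}(\nu\|\mu)$ for the supremum over $\F_q$-linear codes.

\subsection{Geometry}
The model $\nu$ is a stationary Markov chain of some order $r\ge0$ with positive transition probabilities, other than the uniform i.i.d.\ process. It is memoryless if $r=0$.

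\begin{definition}[tilt]
For $\beta>0$, the tilt $T(\nu,\beta)$ is the stationary Markov chain satisfying
\begin{align}
\log T(\nu,\beta)_n(z)=\beta\log\nu_n(z)-nP_\beta+O(1)\label{eq:tilt}
\end{align}
for some constant $P_\beta$, uniformly in $n$ and $z\in\X^n$.
\end{definition}
\noindent The tilt exists, is unique, and has positive transition probabilities, by the Perron--Frobenius theorem; see~\cite[Ch.~1]{Bowen}. For a memoryless model it is i.i.d.\ with marginal proportional to $\nu_1^\beta$. The following is in force throughout the paper.

\begin{assumption}\label{as:main}
The noise $\mu$ is stationary and ergodic, and $H(T(\nu,\beta)\|\nu)=H(\mu\|\nu)$ for some $\beta>0$.
\end{assumption}
\noindent We call $\gamma=T(\nu,\beta)$ the \emph{projection} of $\mu$. It is unique, since $H(T(\nu,\beta)\|\nu)$ is strictly decreasing in $\beta$. For i.i.d.\ laws, Assumption~\ref{as:main} is the condition in~\cite{SLBM} that the projection lie on the positive tilted family. If $\nu_1\propto e^{-d}$ for a weight $d$, it says that $0<\E_\mu d(Z_1)<\E_\uu d$.

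We need two properties of $\gamma$. For $\epsilon>0$, let
\begin{align}
\mathcal B=\{z\in\X^n:\ \nu_n(z)\ge e^{-n(H(\mu\|\nu)+\epsilon)}\}.
\end{align}
By the ergodic theorem, $\Prb(Z^n\in\mathcal B)\to1$. Averaging \eqref{eq:tilt} under $\gamma$ gives $H(\gamma)=\beta H(\mu\|\nu)+P_\beta$. Hence, for a constant $c_0>0$,
\begin{align}
\gamma_n(z)\ge c_0\,e^{-n(H(\gamma)+\beta\epsilon)}\qquad\text{for all }z\in\mathcal B.\label{eq:ball}
\end{align}
Next, the chain $\gamma$ converges to equilibrium from every state. So there are numbers $\eta_s\ge0$, with $\eta_s\to0$ as $s\to\infty$, such that
\begin{align}
\Prb_\gamma(E_1\cap\dots\cap E_j)\le e^{j\eta_s}\prod_{i=1}^j\Prb_\gamma(E_i)\label{eq:mixing}
\end{align}
whenever the events $E_i$ depend on disjoint intervals separated by at least $s$ positions. For a memoryless model we take $\eta_s=0$ for all $s\ge0$.

We now describe the model in the Fourier domain. Expand $\log\nu(z_{r+1}|z_1,\dots,z_r)$ in characters, and merge the characters that are shifts of each other. This gives a finite set $\mathcal S$ of nontrivial characters, closed under conjugation, and nonzero \emph{couplings} $J_\chi$, with $J_{\bar\chi}=\bar J_\chi$, such that
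\begin{align}
\log\nu_n(z)=\sum_{\chi\in\mathcal S}J_\chi\sum_{\chi'}\chi'(z)-n\cdot\mathrm{const}+O(1).\label{eq:couplings}
\end{align}
The inner sum is over the shifts $\chi'$ of $\chi$ supported in $\{1,\dots,n\}$. The equation defining the projection becomes
\begin{align}
\sum_{\chi\in\mathcal S}J_\chi\big(\hat\mu(\chi)-\hat\gamma(\chi)\big)=0.\label{eq:projection}
\end{align}

\begin{definition}[regular, unfrustrated, ferromagnetic]
The projection $\gamma$ is regular if $\hat\gamma(\chi)\ne0$ for every character $\chi$. The model $\nu$ is spanning if the shifts of the elements of $\mathcal S$ generate the group of all characters. A spanning model is unfrustrated at $\gamma$ if $\mathrm{Re}\,(J_\chi\hat\gamma(\chi))>0$ for all $\chi\in\mathcal S$. It is ferromagnetic if $J_\chi>0$ for all $\chi\in\mathcal S$.
\end{definition}

\noindent The following models are ferromagnetic.
\begin{itemize}
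\item \emph{Hamming decoding} on any $\X$, since $\mathbf 1\{z=0\}=q^{-1}\sum_\chi\chi(z)$.
\item \emph{Euclidean decoding of $q$-PSK}, where $\X=\mathbb Z_q$ and $d(z)=2-2\cos(2\pi z/q)$.
\item \emph{Lee decoding} on $\mathbb Z_q$. The Lee weight is $|I|-|I\cap(I+z)|$, where $I$ is an interval of $\lfloor q/2\rfloor$ elements. The couplings are thus the nonzero values of $q^{-1}|\sum_{x\in I}\chi(x)|^2$, and the character $e^{2\pi iz/q}$ belongs to $\mathcal S$.
\item \emph{The binary Markov burst model}, with $\nu(1|0)=a$ and $\nu(0|1)=b$, where $0<a<b$ and $a+b<1$. Its couplings are $\frac12\log\frac{1-a}{1-b}$ at $(-1)^{z_1}$, and $\frac14\log\frac{(1-a)(1-b)}{ab}$ at $(-1)^{z_1+z_2}$.
\end{itemize}

\begin{lemma}[models without frustration]\label{lem:models}
The projection $\gamma$ is regular, and $\nu$ is unfrustrated at $\gamma$, in each of the following cases:
\begin{enumerate}
\item[(i)] $\nu$ is ferromagnetic; here $\hat\gamma(\chi)>0$ for all $\chi$;
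\item[(ii)] $\nu$ is memoryless and $q\le3$;
\item[(iii)] $\nu$ is memoryless, $\mathcal S$ contains every nontrivial character of $\X$, and $\beta$ is below a positive threshold depending on $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), consider the distribution on the positions $-n,\dots,n$ that is proportional to $\exp(\beta\sum J_\chi\chi')$, summed over all shifts that fit. By the Perron--Frobenius theorem, its marginal on any fixed window converges to that of $\gamma$. Given a character $\psi$, fix a window so large that $\bar\psi$ is a product of shifts $\chi'$ lying in it. Factor the exponential as $FF_n'$, where $F$ collects the terms in this window. Both factors have non-negative Fourier coefficients, as the exponential series shows, and $\E_\uu[\psi F]>0$. Therefore
\begin{align*}
\hat\gamma(\psi)=\lim_{n\to\infty}\frac{\E_\uu[\psi FF_n']}{\E_\uu[FF_n']}\ge\frac{\E_\uu[\psi F]}{\max F}>0.
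\end{align*}

In the other two cases $\gamma$ is i.i.d., so it suffices to examine the characters of $\X$. For (ii), we have $\sum_{\chi\in\mathcal S}J_\chi\hat\gamma(\chi)=H(\uu\|\nu_1)-H(\gamma_1\|\nu_1)>0$. This sum runs over all nontrivial characters of $\X$, and it has one term or two conjugate terms. For (iii), note that $\hat\gamma(\chi)=\beta\bar J_\chi+O(\beta^2)$ for $\chi\in\mathcal S$.
\end{proof}

The projection satisfies $H(\mu\|\gamma)=H(\gamma)$. Our results come from asking what becomes of this equality when the same independent noise is added to both laws. For a distribution $Q$ of full support on a finite abelian group $K$, a real function $\Delta$ on $K$ with $\sum\Delta=0$, and a distribution $h$ on $K$, let
\begin{align}
\Psi_\Delta(h)=\sum_{z\in K}(\Delta*h)(z)\log(Q*h)(z).
\end{align}
If $\Delta=P-Q$, then $\Psi_\Delta(h)=H(Q*h)-H(P*h\|Q*h)$.

\begin{lemma}[rigidity under convolution]\label{lem:rigid}
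Suppose that $\hat Q$ never vanishes and that $\Psi_\Delta(h)\ge0$ for every $h$. Then:
\begin{enumerate}
\item[(i)] $\mathrm{Re}\,(\hat\Delta(\chi)/\hat Q(\chi))\ge0$ for every character $\chi$;
\item[(ii)] the characters with $\hat\Delta(\chi)=0$ form a group;
\item[(iii)] if $\Psi_\Delta(h)=0$ for every $h$, then $\Delta=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Convolution with $Q$ is invertible, so the rule $\mathcal D(Q*h)=\Delta*h$ defines a real convolution operator $\mathcal D$. With $m=\hat\Delta/\hat Q$, we have $\mathcal D\chi=\overline{m(\chi)}\,\chi$, and in particular $\mathcal D1=0$. Every real function $p$ close enough to the constant $1$ equals $Q*h$ for a positive function $h$. Normalizing $h$, and using $\sum\mathcal Dp=0$, we obtain
\begin{align}
\Phi(p)\triangleq\E_\uu[\mathcal Dp\cdot\log p]\ge0\qquad\text{for all real $p$ near }1.\label{eq:phi}
\end{align}

For (i), take $p=1+\tau(\chi+\bar\chi)$. Then $\Phi(p)=c\,\tau^2\,\mathrm{Re}\,m(\chi)+O(\tau^3)$, where $c=4$ if $\chi$ is real and $c=2$ otherwise. Let $\tau\to0$.

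For (ii), suppose that $m(\chi)=m(\psi)=0$, and put $f=\chi+\bar\chi+\psi+\bar\psi$. Then $\E_\uu[\mathcal Dp\cdot f]=0$ for every $p$. Fix a small $\tau>0$ and any real function $g$. For all small real $\sigma$,
\begin{align*}
0\le\Phi(e^{\tau f+\sigma g})=\sigma\,\E_\uu[\mathcal D(e^{\tau f+\sigma g})\cdot g].
\end{align*}
Letting $\sigma\to0$ from both sides gives $\E_\uu[\mathcal D(e^{\tau f})\cdot g]=0$. Since $g$ is arbitrary, $\mathcal D(e^{\tau f})=0$. The coefficient of $\chi\psi$ in $e^{\tau f}$ is strictly positive, and so $m(\chi\psi)=0$. A non-empty subset of a finite group that is closed under products is a subgroup.

For (iii), the function $\Phi$ is real analytic on the positive orthant and vanishes near $1$. It therefore vanishes on the whole orthant. Let $p(0)\to0$ with the other values fixed. This forces $(\mathcal Dp)(0)=0$ whenever $p(0)=0$ and the other values are positive. The kernel of $\mathcal D$ is thus supported at $0$, and $\mathcal D1=0$ gives $\mathcal D=0$.
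\end{proof}

\section{Random Coding}\label{sec:random}
We first record the baseline. For i.i.d.\ laws of full support with unique most and least likely symbols, it is shown in~\cite{SLBM} that $\frac1n\E\log G_\nu(Z^n)\to H(\gamma)$. Accordingly, we define the guesswork rate as
\begin{align}
R(\nu\|\mu)\triangleq\log q-H(\gamma).
\end{align}
The following bounds are standard.

\begin{lemma}[guesswork rate]\label{lem:baseline}
We have $R(\nu\|\mu)\le C(\nu\|\mu)\le\log q-H(\mu)$. When $\X=\F_q$, the same bounds hold for $C_{\rm lin}(\nu\|\mu)$.
\end{lemma}
\begin{proof}
If $Z^n\in\mathcal B$, an error requires another codeword $x^n$ with $Y^n-x^n\in\mathcal B$. In a uniformly random code, or a random linear code, each other codeword does so with probability $|\mathcal B|q^{-n}$. By \eqref{eq:ball}, this is at most $c_0^{-1}e^{-n(R(\nu\|\mu)-\beta\epsilon)}$, and the union bound gives the first inequality. The second follows from Fano's inequality, since the mutual information across the channel is at most $n\log q-H(\mu_n)$.
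\end{proof}

The gap $H(\gamma)-H(\mu)$ between the two bounds is the \emph{cost of mismatch}. For i.i.d.\ laws it equals $D(\mu_1\|\gamma_1)$, the penalty found in~\cite{SLBM} for one-to-one codes.

\section{Beyond the Guesswork Rate}\label{sec:main}
The main result of the paper is the following.

\begin{theorem}[when the guesswork rate is the capacity]\label{thm:main}
Let Assumption~\ref{as:main} hold and let $\gamma$ be regular. Suppose that $\nu$ is unfrustrated at $\gamma$, or that $\mu_1=\gamma_1$. Then
\begin{align}
C(\nu\|\mu)=R(\nu\|\mu)\quad\Longleftrightarrow\quad\mu=\gamma.\label{eq:dichotomy}
\end{align}
In particular, Assumption~\ref{as:main} alone implies \eqref{eq:dichotomy} for every ferromagnetic model, and for every memoryless model with $q\le3$.
\end{theorem}

Two special cases deserve mention. First, let the noise be binary with error density $p\in(0,1/2)$, and let the decoder minimize the Hamming distance. Then $R(\nu\|\mu)$ is the capacity of the binary symmetric channel that ideal interleaving would produce. By Theorem~\ref{thm:main}, this capacity can be exceeded, with no change to the decoder, unless the noise is i.i.d.

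Second, let $\nu$ be the Markov approximation of order $r$ to $\mu$, which is the model that one would fit to unlimited data. Suppose that it has positive transition probabilities and is regular. Then $\gamma=\nu$ and $\mu_1=\gamma_1$. Hence the decoder supports a rate above the Shannon capacity $\log q-H(\nu)$ of its own model, unless the model is exact.

Theorem~\ref{thm:main} will follow from a necessary condition that does not involve the couplings.

\begin{theorem}[spectral condition]\label{thm:spectral}
Let Assumption~\ref{as:main} hold, let $\gamma$ be regular, and suppose that $C(\nu\|\mu)=R(\nu\|\mu)$. Then $\hat\mu(\chi)/\hat\gamma(\chi)$ is real and at least $1$ for every character $\chi$. Further, the characters at which it equals $1$ form a group.
\end{theorem}

The link between coding and Lemma~\ref{lem:rigid} is the next bound. For i.i.d.\ laws and general codes, it follows from the dual form of the superposition coding rate~\cite{SMG,SB}, as stated in~\cite[eqs.~(7)--(8)]{Counter}. We need it for ergodic noise, Markov models and linear codes, and so we give a direct proof.

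\begin{lemma}[two-layer codes]\label{lem:code}
Let $\ell,k\ge1$ and $s\ge0$ be integers, let $\alpha\in[0,1)$, and let $h$ be a distribution on $K=(\X^\ell)^k$. Put $A=\mu_\ell^k*h$ and $B=\gamma_\ell^k*h$. Then
\begin{align}
C(\nu\|\mu)\ge R(\nu\|\mu)+\frac{(1-\alpha)\big(H(A\|B)-H_\alpha(B)\big)-k\eta_s}{k(\ell+s)}.\label{eq:rate}
\end{align}
Consequently, $H(A\|B)>H(B)$ implies $C(\nu\|\mu)>R(\nu\|\mu)$. If $\X=\F_q$ and $h$ is uniform on a subspace of $K$, both statements hold for $C_{\rm lin}(\nu\|\mu)$.
\end{lemma}

\begin{proof}
Write $R=R(\nu\|\mu)$ and $L=\ell+s$. Since $B$ has full support, the function $g=\log(|K|B)$ is bounded. Let
\begin{align*}
t=\E_Ag=\log|K|-H(A\|B),\qquad t_\alpha=\log|K|-H_\alpha(B),
\end{align*}
so that $\E_\uu e^{\alpha g}=e^{-(1-\alpha)t_\alpha}$. By Lemma~\ref{lem:baseline}, we may assume that the numerator $(1-\alpha)(t_\alpha-t)-k\eta_s$ in \eqref{eq:rate} is positive. Since $H_\alpha(B)\ge H(B)\ge kH(\gamma_\ell)\ge k\ell H(\gamma)$, it follows that
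\begin{align}
t+k\eta_s<t_\alpha\le kLR.\label{eq:room}
\end{align}

{\it Step 1: the layout.} Take $m=\lfloor\sqrt n\rfloor$ disjoint segments of length $m$ in $\{1,\dots,n\}$. In each segment, choose an independent uniform offset in $\{0,\dots,L-1\}$. Starting at this offset, place $\lfloor m/L\rfloor-1$ windows of length $\ell$, each followed by a gap of $s$ positions. Arrange all the windows in a uniformly random order and cut the list into groups of $k$, discarding the remainder. The number of groups is $N=(1+o(1))\,n/(kL)$. For $w\in\X^n$, let $w_{(j)}\in K$ be its restriction to group $j$, and put
\begin{align*}
\Gamma(w)=\sum_{j=1}^Ng(w_{(j)}).
\end{align*}
Let $V\in\X^n$ have independent components $V_{(j)}\sim h$, and independent uniform symbols outside the groups.

We claim that, with $V$ independent of $Z^n$,
\begin{align}
\Gamma(V+Z^n)/N\to t\quad\text{in probability.}\label{eq:lln}
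\end{align}
All but $o(n)$ positions start a window with probability exactly $1/L$, and the segments are independent given $Z^n$. By Chebyshev's inequality, the empirical law of the noise in the windows is within $o(1)$, in probability, of the empirical law of all its length-$\ell$ substrings. The latter tends to $\mu_\ell$ by the ergodic theorem. Any two groups form a sample of $2k$ windows without replacement. A second use of Chebyshev's inequality shows that the empirical law of $Z_{(1)},\dots,Z_{(N)}$ tends to $\mu_\ell^k$. Given the noise and the layout, the terms of $\Gamma(V+Z^n)$ are independent and bounded, and \eqref{eq:lln} follows.

{\it Step 2: one competitor.} Fix the layout and $w\in\X^n$. Using \eqref{eq:ball}, and then \eqref{eq:mixing} for the $kN$ windows, we get
\begin{align}
\Prb(w-V\in\mathcal B)&\le c_0^{-1}e^{n(H(\gamma)+\beta\epsilon)}\sum_z\gamma_n(z)\,\Prb(V=w-z)\notag\\
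&\le c_0^{-1}e^{n(H(\gamma)+\beta\epsilon)}\,q^{-(n-k\ell N)}\,e^{kN\eta_s}\prod_{j=1}^NB(w_{(j)})=\Lambda_ne^{\Gamma(w)},\label{eq:one}
\end{align}
where $\Lambda_n=c_0^{-1}\exp(-nR+n\beta\epsilon+kN\eta_s)$.

{\it Step 3: the code.} Let $M_1,M_2$ be the largest powers of $q$ such that
\begin{align}
M_1-1\le e^{N(\alpha t+(1-\alpha)t_\alpha-\epsilon)},\qquad M_2\Lambda_n\le e^{-N(t+2\epsilon)}.\label{eq:sizes}
\end{align}
Clearly $M_1\ge1$. By \eqref{eq:room}, $M_2\ge1$ for small $\epsilon$ and large $n$. Moreover,
\begin{align*}
\log(M_1M_2)\ge nR+N\big((1-\alpha)(t_\alpha-t)-k\eta_s\big)-n\beta\epsilon-3N\epsilon-O(1),
\end{align*}
so the rate is at least the right side of \eqref{eq:rate} in the limit $n\to\infty$, $\epsilon\downarrow0$. The codewords are $U_a+V_{ab}$, for $a\le M_1$ and $b\le M_2$. The centers $U_a$ are uniform on $\X^n$, the $V_{ab}$ are copies of $V$, and all are independent given the layout.

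Suppose that $(1,1)$ is sent, and put $W_a=Y^n-U_a$. With probability tending to one, $Z^n\in\mathcal B$ and, by \eqref{eq:lln}, $\Gamma(W_1)\le N(t+\epsilon)$. An error then requires $W_a-V_{ab}\in\mathcal B$ for some $(a,b)\ne(1,1)$. By \eqref{eq:one}, the competitors with $a=1$ contribute a probability of at most $M_2\Lambda_ne^{N(t+\epsilon)}\le e^{-N\epsilon}$. For $a\ne1$, the vector $W_a$ is uniform and independent of the $V_{ab}$. Since $\min\{1,x\}\le x^\alpha$, these competitors contribute at most
\begin{align}
(M_1-1)\,\E_{W\sim\uu}\min\{1,M_2\Lambda_ne^{\Gamma(W)}\}\le(M_1-1)\,e^{-\alpha Nt}\,e^{-(1-\alpha)Nt_\alpha}\le e^{-N\epsilon}.\label{eq:others}
\end{align}
The error probability vanishes on average, and hence for some layout and some code. This proves \eqref{eq:rate}. If $H(A\|B)>H(B)$, we make the numerator positive by taking $\alpha$ close to $1$, and then $s$ large.

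{\it Step 4: linear codes.} If $h$ is uniform on a subspace, then $V$ is uniform on a subspace $\mathcal V$ of $\F_q^n$, and $\Gamma$ is constant on the cosets of $\mathcal V$. Let the matrix $\mathsf U$ have $\log_qM_1$ independent uniform rows in $\F_q^n$, and let $\mathsf V$ have $\log_qM_2$ independent uniform rows in $\mathcal V$. Encode a pair of row vectors $(a,b)$ as $a\mathsf U+b\mathsf V$. By linearity we may assume that $(0,0)$ is sent.

For $a=0$ and $b\ne0$, the codeword is uniform on $\mathcal V$, and $\Gamma(Z^n)=\Gamma(V+Z^n)$. The first bound in Step 3 therefore applies. For $a\ne0$, the vector $W_a=Z^n-a\mathsf U$ is uniform. Given its coset modulo $\mathcal V$, each $W_a-b\mathsf V$ is uniform on that coset. Hence \eqref{eq:one} and \eqref{eq:others} apply as well. Finally, ties count as errors, so a linear encoder with error probability below one is injective.
\end{proof}

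\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Fix $\ell$ and $k$, and put $Q=\gamma_\ell^k$ and $\Delta=\mu_\ell^k-\gamma_\ell^k$. By Lemma~\ref{lem:code}, $\Psi_\Delta(h)\ge0$ for every $h$. Since $\gamma$ is regular, Lemma~\ref{lem:rigid} applies.

Let $\chi$ be a character, which by stationarity we may take to be supported in $\{1,\dots,\ell\}$. Write $\rho=\hat\mu(\chi)/\hat\gamma(\chi)$. Part (i) of Lemma~\ref{lem:rigid}, at the character $\chi\otimes\dots\otimes\chi$, gives $\mathrm{Re}\,\rho^k\ge1$ for every $k\ge1$. A complex number that is not a positive real has a power with non-positive real part. Therefore $\rho$ is real and $\rho\ge1$.

Any two characters lie in a common window. Part (ii), with $k=1$, then gives the group property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\mu=\gamma$, the two bounds of Lemma~\ref{lem:baseline} coincide. Conversely, let $C(\nu\|\mu)=R(\nu\|\mu)$, and write $\rho_\chi=\hat\mu(\chi)/\hat\gamma(\chi)$. By Theorem~\ref{thm:spectral} and stationarity, $\mathcal G=\{\chi:\rho_\chi=1\}$ is a shift-invariant group. We treat the two hypotheses in turn.

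{\it Case (a):} Let $\nu$ be unfrustrated at $\gamma$. Since $\rho_\chi$ is real, the real part of \eqref{eq:projection} reads
\begin{align*}
\sum_{\chi\in\mathcal S}(\rho_\chi-1)\,\mathrm{Re}\,(J_\chi\hat\gamma(\chi))=0.
\end{align*}
In each term, the first factor is non-negative and the second is positive. Hence $\mathcal S\subseteq\mathcal G$. The model is spanning, so $\mathcal G$ contains every character.

{\it Case (b):} Let $\mu_1=\gamma_1$. Then $\mathcal G$ contains the characters that depend on a single position, and these generate all characters.

In both cases $\hat\mu=\hat\gamma$, that is, $\mu=\gamma$. The last sentence of the theorem follows from Lemma~\ref{lem:models}.
\end{proof}

As an illustration, take Hamming decoding of binary noise in which neighboring errors are positively correlated. Let $\ell=2$, $k=1$ and $\chi=(-1)^{z_1+z_2}$, so that $\hat\mu(\chi)>\hat\gamma(\chi)$. Let $h$ put the masses $\frac34,\frac18,\frac18,0$ on $00,01,10,11$. Then $\hat h(\chi)=\frac12$, and
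\begin{align*}
H(A\|B)-H(B)=\frac{\hat\mu(\chi)-\hat\gamma(\chi)}8\,\log\frac{B(01)B(10)}{B(00)B(11)}>0,
\end{align*}
because the two bits are negatively correlated under $h$, and hence under $B$. The gain thus comes from codewords that differ from their center in isolated positions, unlike the noise.

Our next result shows that the improvement is of the same order as the cost of mismatch itself, even when $\mu$ is arbitrarily close to the tilted family.

\begin{theorem}[a fixed fraction of the cost is recovered]\label{thm:fraction}
Let $\nu$ be memoryless and ferromagnetic, let $\gamma=T(\nu,\beta)$ with $\beta>0$, and let $\ell\ge1$. There is $c=c(\gamma,\ell)>0$ such that every stationary ergodic $\mu$ with projection $\gamma$ satisfies
\begin{align}
C(\nu\|\mu)\ge R(\nu\|\mu)+c\,D(\mu_\ell\|\gamma_\ell).\label{eq:fraction}
\end{align}
If moreover $\mu$ is Markov of order $\ell-1$, then
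\begin{align}
c\,\big(H(\gamma)-H(\mu)\big)\le C(\nu\|\mu)-R(\nu\|\mu)\le H(\gamma)-H(\mu).\label{eq:twosided}
\end{align}
\end{theorem}
\begin{proof}
Put $K=\X^\ell$ and $Q=\gamma_\ell$. Let $\mathcal E$ be the space of real functions $\Delta$ on $K$ with $\sum\Delta=0$ and $\sum\Delta\log Q=0$. It contains $\mu_\ell-\gamma_\ell$. We claim that $\min_h\Psi_\Delta(h)<0$ for every nonzero $\Delta\in\mathcal E$.

Suppose that $\Delta\in\mathcal E$ and $\Psi_\Delta\ge0$. The couplings are real, so $Q(-z)=Q(z)$. Hence the reflection $\Delta^-(z)=\Delta(-z)$ also lies in $\mathcal E$ and satisfies $\Psi_{\Delta^-}\ge0$. Since $\Psi_\Delta$ is linear in $\Delta$, the same holds for $\Delta^+=\Delta+\Delta^-$. The Fourier coefficients of $\Delta^+$ are real. They are non-negative by Lemma~\ref{lem:rigid}(i) and Lemma~\ref{lem:models}(i).

Up to a constant, $\log Q$ is a positive combination of characters that generate the dual of $K$. The identity $\sum\Delta^+\log Q=0$ forces $\hat\Delta^+$ to vanish on these characters, and Lemma~\ref{lem:rigid}(ii) gives $\Delta^+=0$. Thus $\Psi_\Delta$ and $-\Psi_\Delta=\Psi_{\Delta^-}$ are both non-negative. By Lemma~\ref{lem:rigid}(iii), $\Delta=0$, which proves the claim.

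The function $\min_h\Psi_\Delta(h)$ is continuous and positively homogeneous in $\Delta$. By compactness, it is at most $-c_1\|\Delta\|_1$ on $\mathcal E$, for some $c_1>0$. Now take $\Delta=\mu_\ell-\gamma_\ell$, which we may assume to be nonzero, and a minimizing $h$. With $A,B$ as in Lemma~\ref{lem:code} for $k=1$, we have $H(A\|B)\ge H(B)+c_1\|\Delta\|_1$.

The values of $\log B$ lie in an interval of length $\lambda=\log(\max Q/\min Q)$. For $\theta\in(0,1]$, Hoeffding's lemma gives
\begin{align*}
\theta H_{1-\theta}(B)=\log\E_Be^{-\theta\log B}\le\theta H(B)+\theta^2\lambda^2/8.
\end{align*}
Choose $\theta=c_2\|\Delta\|_1$ with $c_2=\min\{1/2,\,4c_1/\lambda^2\}$, and apply \eqref{eq:rate} with $s=0$ and $\alpha=1-\theta$. This yields
\begin{align*}
C(\nu\|\mu)-R(\nu\|\mu)\ge\frac{c_1c_2}{2\ell}\,\|\Delta\|_1^2.
\end{align*}
Since $D(\mu_\ell\|\gamma_\ell)\le\sum\Delta^2/Q\le\|\Delta\|_1^2/\min Q$, we obtain \eqref{eq:fraction}.

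For Markov noise of order $\ell-1$, the chain rule gives $D(\mu_\ell\|\gamma_\ell)=D(\mu_{\ell-1}\|\gamma_{\ell-1})+H(\gamma)-H(\mu)$. Together with Lemma~\ref{lem:baseline}, this proves \eqref{eq:twosided}.
\end{proof}

\section{Applications to Linear Coding}\label{sec:linear}
Let $\X=\F_q$. A linear compressor stores the syndrome $\mathsf HZ^n$ of a source sequence, for a fixed matrix $\mathsf H$. Its decoder guesses sequences in the order of $\nu$ until one has the stored syndrome. It succeeds exactly when the channel decoder succeeds on the code $\ker\mathsf H$. The least rate of such a compressor with vanishing error probability is therefore
\begin{align}
L_{\rm lin}(\nu\|\mu)=\log q-C_{\rm lin}(\nu\|\mu).
\end{align}
The one-to-one code of~\cite{SLBM} stores the number of guesses instead, at rate $H(\gamma)$. One might expect that a linear hash can at best match this rate. The next theorem shows otherwise, and it requires no condition on frustration.

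\begin{theorem}[linear codes beat the guesswork rate]\label{thm:linear}
Under Assumption~\ref{as:main}, we have $C_{\rm lin}(\nu\|\mu)>R(\nu\|\mu)$, or equivalently $L_{\rm lin}(\nu\|\mu)<H(\gamma)$, in each of the following cases:
\begin{enumerate}
\item[(a)] the decoder minimizes the Hamming distance, and $\mu_1$ is not constant on the nonzero symbols;
\item[(b)] $q=3$, $\nu$ is memoryless, and $\mu_1\ne\gamma_1$;
\item[(c)] $q$ is odd, $\nu$ is memoryless, and $\mu_1$ lies outside a set of Lebesgue measure zero that depends only on $\nu$;
\item[(d)] $q=2$, and some character has $\hat\gamma(\chi)\ne0$ and $\hat\mu(\chi)/\hat\gamma(\chi)<1$.
\end{enumerate}
\end{theorem}
\noindent For i.i.d.\ noise, parts (a) and (b) and Lemma~\ref{lem:baseline} give the full equivalence \eqref{eq:dichotomy} for linear codes, under Hamming decoding over every finite field and under every memoryless model over $\F_3$.

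\begin{proof}
Let $S$ be a nonzero linear form on $K=(\F_q^\ell)^k$, and let $\mu_S,\gamma_S$ be its laws under $\mu_\ell^k$ and $\gamma_\ell^k$. If $h$ is uniform on $\ker S$, then $H(A\|B)-H(B)=H(\mu_S\|\gamma_S)-H(\gamma_S)$. By Lemma~\ref{lem:code}, it suffices to find $S$ with
\begin{align}
\sum_{x\in\F_q}\big(\mu_S(x)-\gamma_S(x)\big)\log\gamma_S(x)<0.\label{eq:goal}
\end{align}

{\it Case (a):} Let $p=1-\mu_1(0)$, so that $\gamma_1$ gives mass $p/(q-1)$ to each nonzero symbol. Take $\ell=1$, $k=2$ and $S=z_1-az_2$, with $a\ne0$. The law $\gamma_S$ is constant on the nonzero symbols. It is strictly larger at $0$, where
\begin{align*}
\gamma_S(0)=\sum_x\gamma_1(x)^2=(1-p)^2+\frac{p^2}{q-1}>\frac1q.
\end{align*}
So \eqref{eq:goal} holds as soon as $\mu_S(0)<\gamma_S(0)$. Now $\mu_S(0)=\sum_x\mu_1(x)\mu_1(ax)$, and its average over $a\ne0$ is exactly $\gamma_S(0)$. At $a=1$ it is strictly larger than $\gamma_S(0)$, by the Cauchy--Schwarz inequality. Hence it is strictly smaller at some other $a$.

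{\it Cases (b) and (c):} Take $\ell=1$ and $S=z_1+\dots+z_k$, and let
\begin{align*}
a_k=\sum_x\big(\mu_S(x)-1/q\big)\log\big(q\gamma_S(x)\big).
\end{align*}
The left side of \eqref{eq:goal} equals $a_k-D(\gamma_S\|\uu)-D(\uu\|\gamma_S)$. As $\gamma_1$ is not uniform, neither is $\gamma_S$. It is thus enough to find $k$ with $a_k\le0$.

We have $q\gamma_S=1+\sum_{\chi\ne1}\overline{\hat\gamma_1(\chi)}^{\,k}\chi$, and $|\hat\gamma_1(\chi)|<1$ for $\chi\ne1$ because $\gamma_1$ has full support. Choose $k_0$ with $\sum_{\chi\ne1}|\hat\gamma_1(\chi)|^{k_0}<1$. For $k\ge k_0$, expanding the logarithm gives the absolutely convergent series
\begin{align}
a_k=\sum_{j\ge1}\frac{(-1)^{j+1}}j\sum_{\substack{\chi_1,\dots,\chi_j\ne1\\ \chi_1\cdots\chi_j\ne1}}\Big(\hat\mu_1(\chi_1\cdots\chi_j)\prod_{i=1}^j\overline{\hat\gamma_1(\chi_i)}\Big)^k.\label{eq:powers}
\end{align}
Call the numbers raised to the power $k$ the \emph{bases}. Only finitely many terms have a base of modulus above any given positive number. Merge the terms with equal bases, and drop those that vanish.

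If no term remains, then $a_k=0$ and we are done. Otherwise, let $\varrho$ be the largest modulus of a remaining base. Then $\varrho^{-k}a_k=f(k)+o(1)$, where $f(k)=\sum_ic_i\omega_i^k$ is a finite real-valued sum, with distinct $\omega_i$ of modulus one and $c_i\ne0$. Suppose that $\varrho$ itself is not a base, so that no $\omega_i$ equals $1$. Then the bounded sequence $f$ has Ces\`aro mean $0$ and mean square $\sum|c_i|^2>0$. This forces $\liminf_kf(k)<0$, and so $a_k<0$ for some $k$. It remains to check that $\varrho$ is not a base.

In case (b), the nontrivial characters are a pair $\chi,\bar\chi$. If $\rho=\hat\mu_1(\chi)/\hat\gamma_1(\chi)$ were real, then $\mu_1=\uu+\rho(\gamma_1-\uu)$. Since $H(\mu_1\|\nu_1)=H(\gamma_1\|\nu_1)<H(\uu\|\nu_1)$, this would give $\rho=1$ and $\mu_1=\gamma_1$. So the two bases with $j=1$ are distinct and non-real. All bases with $j\ge2$ have smaller modulus, as required.

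In case (c), fix $\beta$ and consider the slice $\mathcal L_\beta=\{\mu_1:H(\mu_1\|\nu_1)=H(\gamma_1\|\nu_1)\}$ of the simplex. It has codimension one, and its affine hull does not contain $\uu$. A positive base in \eqref{eq:powers} imposes an equation $\mathrm{Im}(\zeta\hat\mu_1(\chi))=0$, where $\chi\ne1$ and $\zeta$ belongs to a countable set of nonzero numbers determined by $\gamma_1$.

The left side of this equation is affine in $\mu_1$ and vanishes at $\uu$. It is not identically zero because, for odd $q$, the values of $\chi$ do not lie on one line through the origin. Therefore it does not vanish identically on $\mathcal L_\beta$, and its zero set is null in $\mathcal L_\beta$. The set of $\mu_1$ with a positive base is Borel, and it meets each of the parallel slices $\mathcal L_\beta$ in a null set. By Fubini's theorem it is null.

{\it Case (d):} Take $k=1$, a window containing the support of $\chi$, and the form $S$ with $\chi=(-1)^S$. The left side of \eqref{eq:goal} is $(\hat\mu(\chi)-\hat\gamma(\chi))\,\mathrm{artanh}\,\hat\gamma(\chi)$, which is negative.
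\end{proof}

For a numerical instance, consider Hamming decoding over $\F_3$ with $\mu_1=(\frac12,\frac12,0)$. Then $\gamma_1=(\frac12,\frac14,\frac14)$, and the guesswork rate is $\log3-\frac32\log2\approx0.0589$ nats. For $S=z_1+z_2$, we have $\mu_S(0)=\frac14$ and $\gamma_S=(\frac38,\frac5{16},\frac5{16})$. Applying \eqref{eq:rate} with $\alpha=0$ and $s=0$ gives
\begin{align*}
C_{\rm lin}(\nu\|\mu)\ge R(\nu\|\mu)+\frac38\log\frac{16}{15}-\frac18\log\frac98\approx0.0684.
\end{align*}
Sending each symbol of a random linear code twice, as $(x,-x)$, thus improves on the guesswork rate by about $16\%$.

\section{Conclusion}\label{sec:conclusion}
We asked whether the cost of mismatch in guesswork is a fundamental limit for a decoder that guesses. Under Assumption~\ref{as:main}, and for every ferromagnetic model, it is one only when the noise lies on the tilted family, where the cost is zero. The reason is geometric. The equality of entropy and cross entropy that defines the projection is not preserved by convolution, and a code can exploit any excess of the cross entropy.

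Several questions remain open. We have not found a formula for $C(\nu\|\mu)$, and the constant in Theorem~\ref{thm:fraction} is not explicit. For frustrated models, Theorem~\ref{thm:spectral} leaves a restricted set of noise laws for which we do not know whether the guesswork rate is the capacity. Finally, our codes for positively correlated binary noise are nonlinear, and we do not know whether linear codes can always gain there.

\end{document}
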